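# The Cost of Avoiding Disparity Amplification under Approximate Worldviews

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeom and Tschantz showed that, under their $\alpha$-Hybrid worldview, an empirical test can rule out disparity amplification at no cost in construct accuracy. We determine how much of this guarantee survives when there are $k$ protected groups and the worldview holds only up to an additive error $\epsilon$. For binary constructs, amplification can be held to $\epsilon$ at a cost of $\epsilon/2$, whatever the number of groups. For constructs with three values, every empirical test that holds amplification to $2\epsilon-\delta$ can cost $\Omega(\delta\sqrt k)$ in construct accuracy. For $\delta\le\epsilon$ we prove a matching upper bound, with sharp constant $\sqrt{3/8}$ for the worst-off group. In particular, an arbitrarily small error in the worldview can make the $\alpha$-disparity test cost a constant amount of accuracy. We also answer a question of Yeom and Tschantz by showing that no empirical test corresponds to their worldview for numerical constructs.

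## 1 Introduction

A fairness test can examine only recorded labels, while the attribute that matters, the *construct*, is usually hidden. Yeom and Tschantz [19] bridge this gap with *worldviews*, which are assumptions that relate the two. They ask that a model avoid *disparity amplification*: its outputs should differ between groups no more than the construct does. Their most flexible worldview, $\alpha$-Hybrid, says that the construct disparity is $\alpha$ times the observed disparity. Their $\alpha$-disparity test caps the output disparity at this amount, so it prevents amplification and still accepts a perfect predictor of the construct.

That analysis concerns two groups and an exact worldview. An audit of intersecting attributes involves many groups, and no single $\alpha$ will describe every pair of them exactly. With two groups, a small error in the worldview has a proportionally small cost. One might expect the same with many groups, since the test still compares them two at a time.

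We show that this expectation is correct for binary constructs and false for constructs with three values. We arrange $k$ groups on a honeycomb so that the worldview is off by at most $\epsilon$ for every pair. To pass the test, a model must bring neighboring groups slightly closer together. These corrections accumulate, and the average group loses at least $\epsilon\sqrt{k/6}$ in accuracy. Changing the test does not help unless it tolerates amplification of nearly $2\epsilon$.

Our second result is that the honeycomb is essentially the worst case. When a model fails the test, we describe the obstacle to repairing it by a planar network, and we bound the size of this network by counting its crossings with a translated copy of itself. For the worst-off group, the resulting upper bound is within $\epsilon$ of the lower bound.

Together with simpler bounds, these results give two sharp thresholds, at amplification $\epsilon$ and $2\epsilon$ (Table 1). The thresholds are the same for every fixed number $m\ge3$ of construct values. For $m\ge4$ we do not determine the growth rate between the thresholds, but we place it between $k^{1/2}$ and $k^{2/3}$.

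## 2 Related Work

The closest work is that of Yeom and Tschantz [19]. Their Theorems 9 and 10 treat an incorrect $\alpha$ for two groups, where the loss is bounded below by half of the excess disparity. We show that the true loss can exceed this pairwise bound by an unbounded factor. Constructs and worldviews are due to Friedler et al. [4], whose What You See Is What You Get worldview allows distances to be distorted by an additive $\epsilon$. We use the same kind of error.

Zhao and Gordon [20] and Xian et al. [18] characterize the cost of demographic parity. The latter allow many groups and classes, with one tolerance shared by all pairs. In our problem the tolerance depends on the pair, which lets corrections accumulate. Konstantinov and Lampert [6] and Blum et al. [1] study how fairness constraints magnify corruption of the data, with two groups and binary labels.

Mathematically, we approximate an almost 1-Lipschitz map by a 1-Lipschitz one. For real values this follows from McShane's formula [8]. Vestfrid [17] studies such approximations in connection with spaces of continuous functions. It is classical that extension theorems of McShane's kind fail for most norms [9]. Naor [10] and Naor and Rabani [11] prove quantitative obstructions in which the Lipschitz constant may grow and the dimension is unbounded. Here the constant must be exactly 1 and the target is a fixed triangle. We know of no earlier rate in the number of points for this problem.

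Several of our tools are borrowed. The honeycomb coordinates are standard [16], and our networks resemble the honeycombs of Knutson and Tao [5], although our edges have flexible directions. Counting crossings with a translate is the idea behind the tropical Bézout theorem [12]. That count ends in the isoperimetric inequality for hexagons (see, e.g., [13]). Lemma 8 uses an argument of Crandall and Tartar [2].

## 3 Notation

Following [19], $Y'$ is the construct, $Y$ the observed label, and $\hat Y$ the model's output. Until Section 9, each takes finitely many values. The protected attribute $Z$ takes every value in $[k]=\{1,\dots,k\}$ with positive probability.

Let $\Delta_m$ be the set of probability vectors on $[m]$, let $\|x\|=\frac12\sum_a|x_a|$, and let $t_+=\max(t,0)$. We write $f(i)\in\Delta_m$ for the distribution of $Y'$ in group $i$, and $g(i)$ for that of $\hat Y$. The construct and output disparities are the total variation distances
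$$D'(i,j)=\|f(i)-f(j)\|,\qquad \hat D(i,j)=\|g(i)-g(j)\|.$$
The observed disparity $D(i,j)$ is defined in the same way from $Y$.

The *loss* of group $i$ is $\Pr[\hat Y\ne Y'\mid Z=i]$. *Construct accuracy* is one minus the unweighted average of these losses. The loss of group $i$ is at least $\|f(i)-g(i)\|$, and a maximal coupling attains this value [7]. As in [19, Theorem 2], a model may be any random variable defined jointly with $(Y',Y,Z)$. Thus our lower bounds hold however informative the features are, and our upper bounds measure the cost of the test alone.

## 4 Preliminary Definitions

Fix $\alpha\in(0,1]$ and $\epsilon>0$.

**Worldview 1 ($(\alpha,\epsilon)$-Hybrid).** For all groups $i,j$, we have $|D'(i,j)-\alpha D(i,j)|\le\epsilon$.

**Definition 1 (Sound Test).** An *empirical test* accepts or rejects each joint distribution of $(Y,\hat Y,Z)$. For $\beta\ge0$, it is *$\beta$-sound* if $\hat D(i,j)\le D'(i,j)+\beta$ for all $i,j$ whenever it accepts and Worldview 1 holds.

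For example, the $\alpha$-disparity test requires $\hat D(i,j)\le\alpha D(i,j)$ for all $i,j$, so it is $\epsilon$-sound. The next lemma identifies the most permissive sound test.

**Lemma 1.** *A test is $\beta$-sound if and only if every model that it accepts satisfies*
$$\hat D(i,j)\le(\alpha D(i,j)-\epsilon)_++\beta\quad\text{for all } i,j.\tag{1}$$

*Proof.* Worldview 1 gives $D'\ge(\alpha D-\epsilon)_+$, so (1) suffices.

Conversely, fix an accepted distribution and groups $i\ne j$. Mix each group's distribution of $Y$ with one common distribution, using weights $\alpha$ and $1-\alpha$. The resulting distances are $\alpha D$. Then move the distribution of group $i$ straight toward that of group $j$ by $\min(\epsilon,\alpha D(i,j))$. No distance changes by more than $\epsilon$.

Draw $Y'$ from these distributions, independently of $(Y,\hat Y)$ given $Z$. Worldview 1 holds and $D'(i,j)=(\alpha D(i,j)-\epsilon)_+$, so soundness implies (1). ∎

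**Definition 2 (Cost of Soundness).** For a given distribution of $(Y',Y,Z)$, take the least average loss of a model satisfying (1). Let $L_m$ be the supremum of this quantity over distributions that have $k$ groups, have $Y'\in[m]$, and satisfy Worldview 1. Define $L_m^{\max}$ in the same way using the largest group loss.

## 5 The Cost of Limiting Amplification

**Theorem 2.** *Let $k\ge6$ and $\epsilon\le\alpha/(18k)$. Put $\gamma=(\epsilon-\beta)_+$ and $\delta=(2\epsilon-\beta)_+$. Then, with absolute constants,*
$$L_2=\Theta(\gamma k+\delta),\qquad L_3=\Theta(\gamma k+\delta\sqrt k).$$
*For $m\ge4$,*
$$L_3\le L_m\le\min\big(\gamma k+m^4\delta k^{2/3},\ \delta k\big).$$
*The same statements hold for $L^{\max}_m$. Moreover, if $\beta\ge\epsilon$ and $k=6n^2$ for an integer $n$, then*
$$\Big|L_3^{\max}-\delta\sqrt{3k/8}\Big|\le\delta/2 .$$

| Amplification tolerated | $m=2$ | $m=3$ | Fixed $m\ge4$ |
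|---|---|---|---|
| $\beta<\epsilon$ | $\Theta(\epsilon k)$ | $\Theta(\epsilon k)$ | $\Theta(\epsilon k)$ |
| $\epsilon\le\beta<2\epsilon$ | $\Theta(\epsilon)$ | $\Theta(\epsilon\sqrt k)$ | $\Omega(\epsilon\sqrt k)$ and $O(\epsilon k^{2/3})$ |
| $\beta\ge2\epsilon$ | $0$ | $0$ | $0$ |

*Table 1: Worst-case loss of construct accuracy under the best $\beta$-sound test, for fixed $\beta/\epsilon$ and small $\epsilon$.*

We prove the lower bounds in Section 6 and the upper bounds in Section 7.

## 6 Lower Bounds

### 6.1 Three Values and the Honeycomb

**Theorem 3.** *Let $k=6n^2$, $\epsilon\le\alpha/(18n)$, and $\delta=2\epsilon-\beta>0$. There is a distribution satisfying Worldview 1, with three values of $Y'$ and six values of $Y$, on which every model accepted by a $\beta$-sound test has average loss at least $n\delta$ and largest group loss at least $(3n-1)\delta/2$.*

*Proof.* **The groups.** Write $\sigma(x)=x_1+x_2+x_3$, and let
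$$H=\{x\in\mathbb Z^3:\sigma(x)\in\{1,2\}\},\qquad H_j=\{x\in H:1-j\le x_a\le j\text{ for all }a\}.$$
Whenever $\sigma(x)=1$, join $x$ to $x+e_a$ by an edge of color $a$. Every vertex of $H$ then has one edge of each color.

The map $x\mapsto(1,1,1)-x$ exchanges the two layers of $H_j$. Each layer has $\binom{3j}{2}-3\binom j2=3j^2$ points, so $|H_j|=6j^2$. A vertex of $H_j$ with $\sigma(x)=1$ has its edge of color $a$ leaving $H_j$ exactly when $x_a=j$, and there are $j$ such vertices for each $a$. Hence $6j$ edges leave $H_j$, and $9j^2-3j$ edges lie inside it.

The groups are the points of $H_n$. For $a\in[3]$, set
$$f_a(x)=\frac13+6\epsilon\Big(x_a-\frac{\sigma(x)}3\Big),\qquad \Pr[Y=(a,\pm)\mid Z=x]=\frac16\pm\frac{3\epsilon}{\alpha}\Big(x_a-\frac12\Big).$$
These are probability distributions because $\epsilon\le\alpha/(18n)$.

**The worldview holds.** For groups $x,y$, put $z=y-x$. Then
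$$\alpha D(x,y)=3\epsilon\sum_a|z_a|,\qquad D'(x,y)=3\epsilon\sum_a\Big|z_a-\frac{\sigma(z)}3\Big|.$$
These agree if $\sigma(z)=0$. Otherwise we may assume $\sigma(z)=1$. Then one or two coordinates of $z$ are positive, and the second sum differs from the first by $+\frac13$ or $-\frac13$, respectively. Thus $|D'-\alpha D|\le\epsilon$.

**Every edge must shrink.** Take a model satisfying (1). Relabeling all outputs outside $[3]$ as $3$ increases neither disparities nor losses, so assume $g(x)\in\Delta_3$. Let $u=f-g$.

Along an edge from $x$ to $x+e_a$, the value of $f_a$ increases by $4\epsilon$. Since $\alpha D=3\epsilon$ on this edge, (1) lets $g_a$ increase by at most $2\epsilon+\beta$. Therefore
$$u_a(x+e_a)-u_a(x)\ge\delta.\tag{2}$$

Let $E$ be a set of edges inside $H_n$. Call a vertex *exposed* if it meets one or two edges of $E$. Sum (2) over $E$. Since $u_1+u_2+u_3=0$, a vertex that is not exposed contributes zero. An exposed vertex $x$ contributes $\pm u_a(x)\le\|u(x)\|$ for some $a$. Hence
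$$\sum_{x\text{ exposed}}\|u(x)\|\ge\delta|E|.\tag{3}$$
Taking all $9n^2-3n$ edges exposes at most $6n$ vertices. One of them has loss at least $(3n-1)\delta/2$.

**The average loss.** Let $\rho(x)$ be the least $j$ with $x\in H_j$, and give the edge $xy$ the level $\rho(x)+\rho(y)$. The value of $\rho$ changes by at most one along an edge.

No vertex with $\rho(x)=j$ has neighbors with both $\rho=j+1$ and $\rho=j-1$. Indeed, if $\sigma(x)=1$ and $x+e_a\notin H_j$, then $x_a=j$, so every neighbor of $x$ has $a$-th coordinate at least $j$. The other layer is symmetric. The edges at a vertex therefore have at most two levels, which are consecutive.

Let $E_t$ be the set of edges of level at most $t$, for $2\le t\le2n$. These sets lie inside $H_n$, and each vertex is exposed for at most one of them. Since $|E_{2j}|=9j^2-3j$ and $|E_{2j+1}|=9j^2+3j$, summing (3) over $t$ gives
$$\sum_{x\in H_n}\|u(x)\|\ge\delta\Big(\sum_{j=1}^{n-1}18j^2+9n^2-3n\Big)=6n^3\delta .$$
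Dividing by $6n^2$ completes the proof. ∎

Take $\beta=\epsilon=\alpha/(18n)$. Then every model that passes the $\alpha$-disparity test has construct accuracy at most $1-\alpha/18$, although the error in the worldview tends to zero as $n$ grows. Under the exact worldview, the test permits accuracy 1. So the guarantee of [19, Theorem 8] has no stable version that is uniform in the number of groups.

A square-root loss remains even for tests that need to be sound only when $Y'$ has three values. To see this, replace $3\epsilon$ by $\epsilon$ in the distribution of $Y$, and for $\theta\in\Delta_3$ let
$$f^\theta_a(x)=\tfrac13+2\epsilon\big(x_a-\tfrac13-(\sigma(x)-1)\theta_a\big).$$
Now $\alpha D=\epsilon\sum_a|z_a|$ and $D'=\epsilon\sum_a|z_a-\sigma(z)\theta_a|$, so every $f^\theta$ satisfies the worldview. The choice $\theta=e_a$ gives zero disparity on edges of color $a$, so soundness forces $\hat D\le\beta$ on all edges. For uniform $\theta$, inequality (2) and both conclusions then hold with $\delta=\frac43\epsilon-\beta$.

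### 6.2 Binary Constructs

**Theorem 4.** *In the setting of Theorem 2, $L_2\ge\max\big(\gamma(k-1)/4,\ \delta/3\big)$.*

*Proof.* In group $i$, let $Y$ and $Y'$ be binary with base rates $(i-1)\epsilon/\alpha$ and $(i-1)\epsilon$. By (1), consecutive groups have output disparity at most $\beta$. By the triangle inequality, the losses of groups $i$ and $k+1-i$ sum to at least $\gamma(k+1-2i)$. Summing over $i\le k/2$ gives a total loss of at least $\gamma\lfloor k^2/4\rfloor\ge\gamma k(k-1)/4$.

For the second bound, give $\lfloor k/2\rfloor$ groups the base rates $\epsilon/\alpha$ and $2\epsilon$, and give the others base rates zero. The worldview holds. Two groups of different kinds have $D'=2\epsilon$ and $\hat D\le\beta$, so their losses sum to at least $\delta$. There are $\lfloor k/2\rfloor\ge k/3$ disjoint such pairs. ∎

## 7 Upper Bounds

### 7.1 Repairing a Model

**Theorem 5.** *Let $d$ be a pseudometric on $[k]$ and let $\delta\ge0$. Suppose $f:[k]\to\Delta_m$ satisfies $\|f(i)-f(j)\|\le d(i,j)+\delta$ for all $i,j$. Then some $g:[k]\to\Delta_m$ satisfies $\|g(i)-g(j)\|\le d(i,j)$ for all $i,j$ and*
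$$\max_i\|g(i)-f(i)\|\le\begin{cases}\delta/2,&m=2,\\ \delta\big(\sqrt{3k/8}+\frac12\big),&m=3,\\ \delta\, m^4k^{2/3},&m\ge4.\end{cases}$$

The case $m=3$ rests on an inequality for planar flows. In the plane $\Pi=\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$, let $v_a=e_a-\frac13(1,1,1)$. Measure angles so that $v_1,v_2,v_3$ point at $0^\circ,120^\circ,240^\circ$. The cone
$$C_a=\{x\in\Pi:x_b\le0\text{ for }b\ne a\}$$
consists of the vectors within $30^\circ$ of $v_a$. For weights $w(i,j)$ on ordered pairs, write $\operatorname{div}w(i)=\sum_j\big(w(i,j)-w(j,i)\big)$.

**Lemma 6.** *Let $z_1,\dots,z_k\in\Pi$. For $a\in[3]$, let $w_a$ be nonnegative weights such that $z_j-z_i\in C_a\setminus\{0\}$ whenever $w_a(i,j)>0$. Suppose real numbers $F_a(i)$ and $h(i)$ satisfy $\operatorname{div}w_a(i)+F_a(i)=h(i)$ for all $a,i$. Then*
$$\sum_ih(i)^2\le\frac16\Big(\sum_{a,i}|F_a(i)|\Big)^2 .$$

*Proof of Lemma 6.* **Two networks.** Let $p_a=\sum_iF_a(i)_+$ and $q_a=\sum_i(-F_a(i))_+$. Summing the hypothesis over $i$ shows that $p_a-q_a$ equals $s=\sum_ih(i)$ for every $a$. Choose $R$ so large that $Rv_a\pm z_i\in C_a\setminus\{0\}$ for all $a,i$.

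Let $N_a$ consist of the following weighted, directed pieces, which we give color $a$:

- a segment from $z_i$ to $z_j$ of weight $w_a(i,j)$, if this is positive;
- a segment from $z_i$ to $Rv_a$ of weight $F_a(i)$, if this is positive;
- a segment from $-Rv_a$ to $z_i$ of weight $-F_a(i)$, if this is positive;
- a ray of weight $p_a$ leaving $Rv_a$ and a ray of weight $q_a$ arriving at $-Rv_a$, both directed along $v_a$.

Every piece of color $a$ has its direction in $C_a$. The pieces of $N_a$ attached to index $i$ have net outflow $h(i)$.

Let $T_a$ consist of just the two rays of $N_a$, extended to the origin. Call a system of pieces *balanced* if its net outflow is zero at every point, where negative weights are allowed. Then $N_a-N_b$ and $T_a-T_b$ are balanced. Also, $N_a-T_a$ is bounded once the common rays are canceled.

Choose a short vector $\eta$ at an angle strictly between $0^\circ$ and $60^\circ$, and let a prime denote translation by $\eta$. By avoiding finitely many lines, we ensure that $\eta$ is parallel to no piece, and that an original piece meets a translated piece only by crossing it transversally at an interior point of both.

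**The networks have equal crossing counts.** For systems $A$ and $B$, let $A\cdot B$ be the following sum over crossings of a piece of $A$ with a piece of $B$: the product of the two weights, times the sign of the determinant of the two directions.

If both systems are balanced and one is bounded, then $A\cdot B=0$. Indeed, the winding number of the bounded system vanishes far away and jumps by the signed weight across each of its pieces. Its changes along the other system cancel because that system is balanced.

With colors taken modulo 3, define
$$\begin{aligned}\langle N,N'\rangle&=\sum_a\big(N_a\cdot N'_{a+1}-N_{a+1}\cdot N'_a\big)\\&=(N_1-N_3)\cdot(N'_2-N'_3)-(N_2-N_3)\cdot(N'_1-N'_3).\end{aligned}$$
The second expression and the preceding fact give
$$\langle N,N'\rangle-\langle T,T'\rangle=\langle N-T,N'\rangle+\langle T,N'-T'\rangle=0.\tag{4}$$
The angle from a vector in $C_a$ to one in $C_{a+1}$ lies in $[60^\circ,180^\circ]$, so every crossing in the first expression counts positively. Thus $\langle N,N'\rangle$ is the total weight of crossings between differently colored pieces of $N$ and $N'$. The same is true for $T$.

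**Crossings of $N$.** Suppose $h(i)>0$. The segments of each color that leave index $i$ have total weight at least $h(i)$. Choose one of each color, with direction vectors $x_a\in C_a$. The vectors
$$x_1,\ -x_3,\ x_2,\ -x_1,\ x_3,\ -x_2$$
lie in six consecutive closed $60^\circ$ sectors. They therefore go once around the origin in steps of at most $120^\circ$.

The vector $\eta$ lies between two consecutive ones, so $\eta=\lambda x_a-\mu x_b$ for some $a\ne b$ and $\lambda,\mu>0$. If $\eta$ is short enough, the chosen segment of color $a$ crosses the translate of the chosen segment of color $b$. There are finitely many choices, so one $\eta$ works for all of them.

Now choose the three segments independently, with probabilities proportional to weight. Some pair crosses with probability 1. By the union bound, the crossings among segments leaving $i$ have total weight at least $h(i)^2$. If $h(i)<0$, the same argument applies to the segments entering $i$.

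No crossing is counted for two indices, because two segments attached to the same two indices are parallel. Hence
$$\langle N,N'\rangle\ge\sum_ih(i)^2.\tag{5}$$

**Crossings of $T$.** The half-lines of $T$ lie at angles $0^\circ,60^\circ,\dots,300^\circ$ and have weights $p_1,q_3,p_2,q_1,p_3,q_2$. The half-line through $x$ meets the translate of the half-line through $y$ exactly when $\eta$ is a positive combination of $x$ and $-y$. In degrees, the pairs for which this happens are
$$(0,240),\ (60,180),\ (0,300),\ (300,240),\ (120,180),\ (60,120).$$
Writing $p_a=r_a+s/2$ and $q_a=r_a-s/2$, we obtain
$$\begin{aligned}\langle T,T'\rangle&=p_1p_3+q_1q_3+(p_1+p_3)q_2+p_2(q_1+q_3)\\&=2(r_1r_2+r_2r_3+r_3r_1)-s^2/2\\&\le\tfrac23(r_1+r_2+r_3)^2.\end{aligned}$$
Since $r_1+r_2+r_3=\frac12\sum_{a,i}|F_a(i)|$, the lemma follows from (4) and (5). ∎

For larger $m$ we use a weaker count that does not need planarity.

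**Lemma 7.** *Let $g:[k]\to\mathbb R^m$ have constant coordinate sum. Consider a graph on $[k]$ with edge weights $\omega(i,j)=\omega(j,i)>0$, in which adjacent vertices have different values of $g$. For each edge and each $a\in[m]$, let $\phi_a(i,j)=\omega(i,j)-\phi_a(j,i)\in[0,\omega(i,j)]$, and put $\psi_{ab}=\phi_a-\phi_b$. Assume the following.*

1. *If $g_a(j)>g_a(i)$, then $\phi_a(i,j)=\omega(i,j)$.*
2. *For all $a,b,i$, we have $|\sum_j\psi_{ab}(i,j)|\le\Phi(i)$, where $\sum_i\Phi(i)\le1$.*
3. *For any neighbors $j,j'$ of $i$, some $c$ satisfies $(g_c(j)-g_c(i))(g_c(j')-g_c(i))>0$.*

*Then the total edge weight is at most $m^4k^{2/3}$.*

*Proof of Lemma 7.* The function $\psi_{ab}$ is antisymmetric, and we regard its positive part as a flow. By (1), $g_a$ never decreases and $g_b$ never increases along this flow. Decompose it into weighted cycles and simple paths from sources to sinks, and call the latter *$ab$-paths*. By (2), the $ab$-paths have total weight at most $\frac12$. An edge on which $g_a$ or $g_b$ changes lies on none of the cycles.

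Fix distinct $a,b,c$. A triple consisting of an $ab$-path $P$, a $cb$-path $Q$, and a $ca$-path $R$ *marks* the vertex $i$ if:

- $P$ leaves $i$ on an edge where $g_a$ strictly increases and $g_b$ strictly decreases;
- $Q$ leaves $i$ on an edge where $g_c$ strictly increases; and
- $R$ visits $i$.

No triple marks two vertices. Suppose it marked $i$ and $i'$, with $i$ first on $P$. Then $g_a(i')>g_a(i)$ and $g_b(i')<g_b(i)$. The second inequality puts $i'$ after $i$ on $Q$, so $g_c(i')>g_c(i)$. But $g_a$ and $g_c$ move in opposite directions along $R$, a contradiction.

Weight each triple by the product of its path weights. The marks for a given $(a,b,c)$ then have total weight at most $\frac18$. The hypotheses also hold for $(-g,\omega-\phi)$, which gives a mirrored family of marks. All marks together have weight at most $m^3/4$.

Let $\deg(i)=\sum_j\omega(i,j)$ and $y_i=(\deg(i)/m^2-\Phi(i))_+$, and suppose $y_i>0$. On every edge some coordinate strictly increases and another strictly decreases. So for some $a,b$, the set $X$ of neighbors $j$ with $g_a(j)>g_a(i)$ and $g_b(j)<g_b(i)$ has $\omega$-weight at least $\deg(i)/m^2$. On these edges $\psi_{ab}=\omega$. By (2), the set $X'=\{j':\psi_{ba}(i,j')>0\}$ has $\psi_{ba}$-weight at least $y_i$.

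Draw $j\in X$ and $j'\in X'$ independently, in proportion to these weights. By (3), there are a coordinate $c$ and a sign such that, with probability at least $1/(2m)$, the value $g_c$ changes strictly with that sign on both edges. Necessarily $c\notin\{a,b\}$. By passing to the mirrored family and exchanging $a$ and $b$ if needed, assume the sign is positive.

Let $p$ and $p'$ be the probabilities that $g_c$ strictly increases toward $j$ and toward $j'$, so $p\ge pp'\ge1/(2m)$. On the first kind of edge, $\psi_{ab}=\psi_{cb}=\omega$. On the second kind, $\psi_{ca}\ge\psi_{ba}$. The triples marking $i$ therefore have weight at least $(py_i)^2(p'y_i)\ge y_i^3/(4m^2)$.

It follows that $\sum_iy_i^3\le m^5$. By Hölder's inequality, the total edge weight is
$$\tfrac12\sum_i\deg(i)\le\tfrac12m^2\big(1+m^{5/3}k^{2/3}\big)\le m^4k^{2/3}.\qquad∎$$

*Proof of Theorem 5.* **Two values.** Use McShane's formula $g_1(i)=\delta/2+\min_j\big(f_1(j)+d(i,j)\big)$, clipped to $[0,1]$. This function is 1-Lipschitz, and the minimum lies in $[f_1(i)-\delta,f_1(i)]$.

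**Two reductions.** Let $m\ge3$. We may add a small constant to all distances between distinct points, and afterward let it tend to zero by compactness. So assume
$$d(j,j')<d(j,i)+d(i,j')\quad\text{whenever }i\notin\{j,j'\}.\tag{6}$$
In particular, distinct points have positive distance.

We may also allow $g(i)$ to have negative coordinates, provided they sum to 1. To see this, let $\pi_a$ replace $x_a$ by $\max(x_a,0)$ and add $\min(x_a,0)$ to the cyclically next coordinate. This map preserves the sum, fixes $\Delta_m$, and does not increase distances. After applying $\pi_1,\dots,\pi_m$ in order, only the first coordinate can be negative. A second pass removes that deficit because the sum is 1. Applying both passes to $g$ gives a map into $\Delta_m$ that is no farther from $f$.

**The linear program.** Let $\mathcal S$ contain one set from each complementary pair of nonempty proper subsets of $[m]$. For $m=3$, take the singletons. With $x_S=\sum_{a\in S}x_a$, a vector of sum zero has $\|x\|=\max_{S\in\mathcal S}|x_S|$. In terms of $u=f-g$, we minimize $t$ subject to
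$$u_S(j)-u_S(i)\ge f_S(j)-f_S(i)-d(i,j),\qquad|u_S(i)|\le t,\qquad\sum_au_a(i)=0,$$
for all $S\in\mathcal S$ and $i\ne j$. Any constant $g$ is feasible, so there is an optimum $(g,t)$.

Linear programming duality [15] gives weights $w_S(i,j)\ge0$ and real numbers $F_S(i)$ and $h(i)$ such that
$$\sum_{S\ni a}\big(\operatorname{div}w_S(i)+F_S(i)\big)=h(i)\ \text{ for all }a,i,\qquad\sum_{S,i}|F_S(i)|\le1,\tag{7}$$
and
$$t=\sum_{S,i,j}w_S(i,j)\big(f_S(j)-f_S(i)-d(i,j)\big)\le\delta W,\quad\text{where }W=\sum_{S,i,j}w_S(i,j).$$
By complementary slackness, $w_S(i,j)>0$ implies
$$g_S(j)-g_S(i)=d(i,j)=\|g(j)-g(i)\|.\tag{8}$$
In that case $g(j)-g(i)$ is nonzero, nonnegative on $S$, and nonpositive outside $S$. It remains to bound $W$.

**Three values.** By (7) and (8), Lemma 6 applies with $z_i=g(i)-\frac13(1,1,1)$. It gives $\sum_ih(i)^2\le\frac16$, so $\sum_i|h(i)|\le\sqrt{k/6}$.

No index has both an incoming and an outgoing arc of positive $w_a$-weight. If $j\to i\to j'$ were such arcs, (8) and (6) would give $g_a(j')-g_a(j)>d(j,j')$. Therefore
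$$W=\frac12\sum_{a,i}|\operatorname{div}w_a(i)|\le\frac32\sum_i|h(i)|+\frac12\le\sqrt{3k/8}+\frac12 .$$

**More values.** Put
$$\omega(i,j)=\sum_S\big(w_S(i,j)+w_S(j,i)\big),\qquad\phi_a(i,j)=\sum_{S\ni a}w_S(i,j)+\sum_{S\not\ni a}w_S(j,i),$$
and $\Phi(i)=\sum_S|F_S(i)|$. We apply Lemma 7 to the graph of pairs with $\omega>0$. Its first hypothesis follows from (8), and its second from (7). If the third failed, we would have $\|g(j)-g(j')\|=d(j,i)+d(i,j')>d(j,j')$, which is impossible. Hence $W\le m^4k^{2/3}$. ∎

### 7.2 Reducing Every Disparity

When $\beta<\epsilon$, the right-hand side of (1) need not obey the triangle inequality, so we need one more tool.

**Lemma 8.** *For every $f:[k]\to\Delta_m$ and $\lambda\ge0$, some $g:[k]\to\Delta_m$ satisfies $\|g(i)-g(j)\|\le(\|f(i)-f(j)\|-\lambda)_+$ and $\|g(i)-f(i)\|\le(k-1)\lambda$ for all $i,j$.*

*Proof.* For a nonnegative vector $y$, let $\tau$ remove its first $\lambda$ units of mass:
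$$\tau(y)_a=\min\big(y_a,\ (y_1+\dots+y_a-\lambda)_+\big).$$
This map is monotone, and $\tau(y)$ has total mass $(\sum_ay_a-\lambda)_+$. With $\vee$ denoting the coordinatewise maximum,
$$\sum_a(\tau(y)_a-\tau(y')_a)_+\le\sum_a\big(\tau(y\vee y')_a-\tau(y')_a\big)\le\sum_a(y_a-y'_a)_+ .$$
So $\tau$ does not increase distances. For $v\in\Delta_m$, the same is then true of
$$x\mapsto v+\tau((x-v)_+)-\tau((v-x)_+).$$
This map preserves $\Delta_m$, fixes $v$, moves each point by at most $\lambda$, and reduces $\|x-v\|$ to $(\|x-v\|-\lambda)_+$. For $i=1,\dots,k-1$ in turn, apply it to all groups, with $v$ the current position of group $i$. ∎

*Proof of Theorem 2.* For the lower bounds, note that $L_m\le L_m^{\max}$ and that both are nondecreasing in $m$. Theorem 4 gives the binary bounds. For the square-root term, take $n=\lfloor\sqrt{k/6}\rfloor$ and spread the groups as evenly as possible over $H_n$. Disjoint copies of $H_n$ cover at least half of the groups, so Theorem 3 gives $L_3\ge n\delta/2$.

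For the upper bounds with $\beta\ge\epsilon$, apply Theorem 5 with $d(i,j)=\alpha D(i,j)+\beta-\epsilon$ for $i\ne j$. The worldview gives $D'\le d+\delta$, and the resulting $g$ satisfies (1).

If $\beta<\epsilon$, apply Theorem 5 with $d=\alpha D$ and error $\epsilon\le\delta$, and then apply Lemma 8 with $\lambda=\gamma$. This gives $\hat D\le(\alpha D-\gamma)_+$, which implies (1). For any $\beta$, applying Lemma 8 directly to $f$ with $\lambda=\delta$ gives the bound $\delta k$.

Finally, if $k=6n^2$, then $(3n-1)/2=\sqrt{3k/8}-\frac12$. The last claim therefore follows from Theorems 3 and 5. ∎

## 8 Connection to Individual Fairness

With total variation distance on outcomes, Dwork et al. [3] call a randomized classifier individually fair if $\|g(i)-g(j)\|\le d(i,j)$ for a similarity metric $d$. Relaxations such as that of Rothblum and Yona [14] allow an additive slack.

Suppose a classifier on $k$ individuals has slack at most $\delta$ on every pair. With two outcomes, it can be made exactly fair by changing each person's distribution by at most $\delta/2$. With three outcomes, Theorem 5 shows that a change of $\delta(\sqrt{3k/8}+\frac12)$ suffices. For $k=6n^2$ and $\delta\le1/(18n)$, the example of Theorem 3 with $\alpha=1$, $\beta=\epsilon=\delta$, and $d=D$ shows that a change of $\delta(\sqrt{3k/8}-\frac12)$ can be necessary.

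## 9 Numerical Constructs

We now return to two groups, $Z\in\{0,1\}$, and an exact worldview. Let $Y$ and $Y'$ take values in a metric space $(\mathcal Y,d)$, and let $\hat Y\in\{0,1\}$. Write $M$ and $M'$ for the earthmover distances between the two groups' distributions of $Y$ and of $Y'$, assumed finite. The numerical $\alpha$-Hybrid worldview is $M'=\alpha M$.

Let $\rho^*$ be the Lipschitz constant of $\ell(y')=\Pr[\hat Y=1\mid Y'=y']$. Definition 13 of [19] declares disparity amplification when $\hat D(0,1)>\rho^*M'$. Yeom and Tschantz ask for an empirical test that corresponds to this worldview, meaning that it rules out amplification and accepts every model with $\hat Y=Y'$.

**Theorem 9.** *Suppose $\alpha M<d(u,v)$ for some $u,v\in\mathcal Y$, which always holds if $\alpha<1$ and $|\mathcal Y|\ge2$. Then a test that rules out amplification under this worldview accepts a model only if it satisfies demographic parity. Consequently, if $\{0,1\}\subseteq\mathcal Y$, no empirical test corresponds to the worldview for any $\alpha\in(0,1]$.*

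*Proof.* Fix an accepted distribution. Put $r_z=\Pr[\hat Y=1\mid Z=z]$ and $\lambda=\alpha M/d(u,v)<1$. Let $Y'\in\{u,v\}$ be independent of $(Y,\hat Y)$ given $Z$, and let it equal $v$ with probability $(1-\lambda)/2$ in group 0 and $(1+\lambda)/2$ in group 1. Then $M'=\lambda\,d(u,v)=\alpha M$.

Both $\ell(u)$ and $\ell(v)$ are convex combinations of $r_0$ and $r_1$. Hence $\rho^*M'\le\lambda|r_0-r_1|$, and the model amplifies disparity unless $r_0=r_1$.

For the second statement, let $Y\in\{0,1\}$ have base rates $\frac14$ and $\frac34$, and construct $Y'$ as above with $u=0$ and $v=1$. The model $\hat Y=Y'$ has output disparity $\alpha/2>0$, so the test must reject it. ∎

## 10 Conclusion

Under an exact hybrid worldview with a categorical construct, avoiding disparity amplification is free. If the worldview may be wrong by $\epsilon$, it remains free when amplification of $2\epsilon$ is tolerated, and this factor of two cannot be improved. For constructs with at least three values, any stricter guarantee has a worst-case cost that grows polynomially with the number of groups. Analyses with two groups or binary outcomes do not reveal this cost for the $\alpha$-disparity test. An auditor can avoid it by relaxing that test by the uncertainty in the worldview.

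These are worst-case results, and they do not say how often real populations resemble a honeycomb. The exact growth rate for $m\ge4$ and $\epsilon\le\beta<2\epsilon$ remains open.
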